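# The Worst-Case Cost of Asymmetric Codebooks: Sharp Large-Alphabet Bounds for Robust Signal Hashing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the largest possible loss due to codebook asymmetry is determined in the limit of large input alphabets. For i.i.d. codewords and discrete memoryless perturbation and communication channels, the asymmetric codebook capacity is $C_A=\max_{p(x)}I(U;Y)$. Suppose that there are $q$ input letters, and that $I(X;U)=\rho\log q$ under an input achieving the Shannon capacity $C_S$ of the communication channel. It is proven that $C_A\ge\Theta(\rho)C_S-3$ nats, and that $C_A\ge(\Theta(\rho)-o(1))C_S$ uniformly as $q\to\infty$. The function $\Theta$ is explicit, and is linear with slope $0.7701\ldots$ for $\rho\le0.4648\ldots$. Examples with large output alphabets show that it cannot be increased at any point. When the two channels are identical, the worst-case value of $C_A$ is found to within 8 nats for every $q$ and every lower bound on $C_S$. The largest gap $C_S-C_A$ is then $\frac{19}{64}\log q+O(1)$.

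## I. Introduction

We study the model of Altuğ, Mıhçak, Özyeşil and Monga [1], in which the decoder holds only a noisy copy of the encoder's codebook. In robust signal hashing, a content owner A has signals with letters $X$ and gives a searching party B hash values with letters $U$. Party B must identify a signal from a distorted copy with letters $Y$. For i.i.d. codewords, the capacity obtained in [1] is $C_A=\max_{p(x)}I(U;Y)$. Its distance from the Shannon capacity $C_S$ is evaluated there for binary symmetric channels.

No change in the codebooks can raise the rate above $C_S$. The gap between $C_A$ and $C_S$ therefore limits every improvement of the rate of [1], and we ask how large it can be for arbitrary channels. If the hash discloses a fraction $\rho$ of each letter, what fraction of $C_S$ is guaranteed to survive? A natural guess is $\rho$, which is what an erasure perturbation gives when the uniform input is optimal. The guess is false. On the other hand, it is not evident that any fraction must survive, since $U$ and $Y$ may describe unrelated parts of $X$.

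Next, we place the question among related work. The rate $I(U;Y)$ for a fixed source is the biometric identification capacity of Willems et al. [2]. Later papers treat universal decoding [3] and modification of the content before enrollment [4]. The closest bounds known to us are the following.

- Remark 3.3 of [1] yields $C_A\ge C_S-(1-\rho)\log q$, which is void unless $C_S>(1-\rho)\log q$.
- The extremes of information combining [5], [6] give $C_A\ge\rho C_S$ for binary-input symmetric channels. They concern a fixed input, for which no such bound holds on general alphabets (Remark 2.1).
- For identical channels, the conditioning argument of [7], [8] gives $C_A\ge C_S^2/(2\log q)$ (Remark 3.3). Up to an additive constant, we raise $1/2$ to the optimal $\pi/4$.

We reduce the question to extremal problems for convolutions of monotone functions. Schinzel and Schmidt [9] conjectured that $\sup f*f\ge\frac\pi4(\int f)^2$ for nonnegative $f$ on $[0,1]$, and Matolcsi and Vinuesa [10] disproved this. Lemma 3.4 implies that it does hold for monotone $f$.

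**Main Results:** We assume that

(i) the input alphabet has $q$ letters, and the output alphabets are finite but otherwise unrestricted,

(ii) both channels are memoryless and the codewords are i.i.d.,

(iii) the disclosed fraction $\rho$ is measured under an input that achieves $C_S$.

We then obtain the following.

(i) As $q\to\infty$, the worst-case ratio $C_A/C_S$ converges to an explicit function $\Theta(\rho)$ (Theorem 3.1). For every $q$, we have $C_A\ge\Theta(\rho)C_S-3$ (Theorem 3.2).

(ii) For identical channels, the worst-case tradeoff between $C_S$ and $C_A$ is an explicit polygon, up to an absolute additive constant (Theorem 3.4).

Section II gives the definitions. Section III states the main theorem, whose two halves are proved in Sections III-A and III-B. Section III-C treats identical channels, and Section IV concludes.

## II. Notation and Problem Statement

### A. Notation

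Logarithms are natural. We write $a\wedge b=\min(a,b)$, $a^+=\max(a,0)$, $a^-=(-a)^+$ and $\log^+a=(\log a)^+$. The symbols $\mathbb P_x$ and $\mathbb E_x$ denote conditioning on $X=x$.

A *profile on $[0,L]$* is a nonincreasing function $f:[0,L]\to[0,1]$. Functions on an interval are extended by zero, and $(f*g)(t)=\int_0^tf(s)g(t-s)\,ds$. For independent real random variables $T_1,T_2$ and $\ell\ge0$,

$$\mathbb E\,(T_1\wedge\ell+T_2\wedge\ell-\ell)^+=\int_0^\ell \mathbb P(T_1>t)\,\mathbb P(T_2>\ell-t)\,dt, \tag{1}$$

since both sides equal the mean length of $\{t\in[0,\ell]:\ell-T_2<t<T_1\}$.

### B. Problem Statement

Let $|\mathcal X|=q\ge2$ and $L=\log q$. A *pair* consists of a perturbation channel $W_1(u|x)$ and a communication channel $W_2(y|x)$ with finite output alphabets. An input $p$ induces the law $p(x)W_1(u|x)W_2(y|x)$.

*Definition 2.1:* The asymmetric codebook capacity, the Shannon capacity and the *disclosure* of a pair are

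$$C_A=\max_p I(U;Y),\qquad C_S=\max_p I(X;Y),\qquad \rho=\frac1L\max_{p:\,I(X;Y)=C_S}I(X;U).$$

By data processing, $C_A\le C_S$. The coding theorems of [1], [2] give $C_A$ its operational meaning, but our theorems concern the quantities just defined.

*Definition 2.2:* For $r\in[0,1]$, let $\theta_q(r)$ be the infimum of $C_A/C_S$ over all pairs with $q$ inputs, $C_S>0$ and $\rho\ge r$.

*Remark 2.1:*

(i) The input that defines $\rho$ can be useless for $C_A$. Let $X=(X_1,X_2)$ be uniform on a product of two equal sets, with $U=X_1$ and $Y=X_2$. Then $\rho=1/2$, but $I(U;Y)=0$.

(ii) Disclosure cannot be measured under an arbitrary input. Let $W_1$ reveal one half of the alphabet and erase the other, and let $W_2$ do the opposite. The uniform input gives $I(X;U)=I(X;Y)\ge L/2$, yet $C_A\le\log2$.

## III. The Worst-Case Loss Due to Codebook Asymmetry

Let $z_0=1.7932\ldots$ be the positive root of $e^z=1+z+z^2$. Since $(e^z-1-z)/z^2$ is increasing, a positive $z$ satisfies $e^z\le1+z+z^2$ exactly when $z\le z_0$. Put

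$$\rho_0=(1+z_0)e^{-z_0}=0.4648\ldots,\qquad \kappa=\frac{e^{z_0}}{(1+z_0)^2}=0.7701\ldots.$$

*Definition 3.1:* Let $\Theta(r)=\kappa r$ for $0\le r\le\rho_0$, let $\Theta(1)=1$, and let

$$\Theta\big((1+z)e^{-z}\big)=\frac{z}{e^z-1},\qquad 0<z\le z_0.$$

Both expressions equal $1/(1+z_0)$ at $\rho_0$.

*Theorem 3.1:* (Worst-Case Capacity Ratio) For every $r\in[0,1]$,

$$\lim_{q\to\infty}\theta_q(r)=\Theta(r).$$

*Remark 3.1:* As $r\to1$, we have $1-\Theta(r)\sim\sqrt{(1-r)/2}$. On a large alphabet, withholding one percent of each letter can thus cost more than seven percent of the capacity.

Both halves of the proof use the following lemma.

*Lemma 3.1:*

(i) $\Theta$ is continuous, increasing and convex.

(ii) If $f$ is a profile on $[0,L]$ and $g:[0,L]\to[0,\infty)$ is nonincreasing, then

$$\max_{[0,L]}f*g\ \ge\ \Theta\Big(\frac1L\int f\Big)\int g.$$

(iii) For $0<r<1$, there are $\mu>0$ and a profile $f_*$ on $[0,1]$ with $\int f_*=r$ and

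$$f_*(t)+\mu\int_0^tf_*\le(1+\mu)\Theta(r)\qquad\text{for all }t\ge0. \tag{2}$$

*Proof:* See Appendix I. ■

### A. Achievability

*Theorem 3.2:* (Achievability) There are numbers $\epsilon_q\to0$, depending only on $q$, such that every pair with $q$ inputs satisfies

$$C_A\ge\Theta(\rho)C_S-3, \tag{3}$$

$$C_A\ge(\Theta(\rho)-\epsilon_q)\,C_S. \tag{4}$$

*Proof:* We hide $X$ in a list of random decoys and use the posterior given the list as the new input. The construction follows the ideas of soft covering [11] and Poisson sampling [12].

Let $p$ attain the maximum defining $\rho$, with output laws $Q_1,Q_2$, and discard letters of probability zero. Put

$$r_1(x,u)=\frac{W_1(u|x)}{Q_1(u)},\quad r_2(x,y)=\frac{W_2(y|x)}{Q_2(y)},\quad T_1=\log r_1(X,U),\quad T_2=\log r_2(X,Y).$$

Then $\mathbb ET_1=\rho L$. The optimality conditions for capacity [13, Theorem 4.5.1] give $\mathbb E_xT_2=C_S$ whenever $p(x)>0$. Define profiles on $[0,L]$ by

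$$f_x(t)=\mathbb P_x(T_1>t),\qquad g_x(t)=\mathbb P_x(T_2>t).$$

Let $\delta(x)=\log^+\frac1{qp(x)}$. We have $T_i\le-\log p(X)\le L+\delta(X)$, and $\log^+a\le a/e$ for $a>0$. Hence

$$\mathbb E\delta(X)\le\frac1e,\qquad \mathbb E\int f_X\ge\rho L-\frac1e,\qquad \int g_x\ge C_S-\delta(x). \tag{5}$$

**Construction of the Input:**

Choose levels $\ell(x)\ge0$ and put $w(x)=e^{-\ell(x)}$. Let $N_x$ be independent Poisson variables with means $p(x)/w(x)$, independent of $(X,U,Y)$. The list is the vector $V$ with $V_x=N_x+1\{X=x\}$. The Poisson formula gives

$$\mathbb P(X=x,V=v)=\mathbb P(N=v)\,v_xw(x). \tag{6}$$

Thus $\mathbb P(X=x|V)=V_xw(x)/Z$, where $Z=\sum_xV_xw(x)$. Also, (6) gives $\mathbb E[1/Z]=\mathbb P(N\ne0)\le1$. Conditioning on $V$ changes the input but not the channels, so

$$C_A\ge I(U;Y|V). \tag{7}$$

**Analysis of the Mutual Information:**

Put $Z_1=\sum_xV_xw(x)r_1(x,U)$ and $Z_2=\sum_xV_xw(x)r_2(x,Y)$. Define $Z',Z_1',Z_2'$ by the corresponding sums with $N$ in place of $V$. Given $(X,U,Y)$, each primed variable has mean one. Writing $\ell$ for $\ell(X)$, we have

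$$Z_i=e^{T_i-\ell}+Z_i'\le e^{(T_i-\ell)^+}(1+Z_i'). \tag{8}$$

*Lemma 3.2:* $\displaystyle C_A\ge\mathbb E\max_{[0,L]}f_X*g_X-2\log2-2/e$.

To prove the lemma, let $\ell(x)$ maximize the continuous function $f_x*g_x$ on $[0,L]$. The information density of $(U,Y)$ given $V$ is

$$j=\log\frac{Z\sum_xV_xw(x)r_1(x,U)r_2(x,Y)}{Z_1Z_2}.$$

The sum in the numerator is at least $e^{T_1+T_2-\ell}$. By (8),

$$j^+\ge(T_1\wedge\ell+T_2\wedge\ell-\ell)^+-\log(1+Z_1')-\log(1+Z_2')-\log^+(1/Z).$$

By (1), applied given $X$, the first term has mean $\mathbb E\max_{[0,L]} f_X*g_X$. The three subtracted terms have means at most $\log2$, $\log2$ and $1/e$. Finally, every information density satisfies $\mathbb Ej^-\le1/e$, because $a\log(1/a)\le1/e$. The lemma now follows from (7).

Put $\tilde f_x=f_x+\eta(1-f_x)$ on $[0,L]$, where $\eta\in[0,1]$ is the least number for which $\mathbb E\int\tilde f_X\ge\rho L$. By (5), $\mathbb E\int(\tilde f_X-f_X)\le1/e$. Therefore

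$$\mathbb E\max_{[0,L]} f_X*g_X\ \ge\ \mathbb E\max_{[0,L]}\tilde f_X*g_X-\frac1e\ \ge\ \Theta(\rho)C_S-\frac2e,$$

where the first step uses $g_x\le1$, and the second uses Lemma 3.1, (5), $\Theta\le1$ and Jensen's inequality. Since $2\log2+4/e<3$, this proves (3).

For (4), all errors must be made proportional to $C_S$, which may be arbitrarily small. This is done in Appendix II. ■

### B. Converse

*Theorem 3.3:* (Converse) For each $0<r<1$ there is $\mu>0$ such that, for all sufficiently large $q$, some pair with $q$ inputs satisfies

$$\rho\ge r-\frac1L,\qquad \big|C_S-(1+\mu)\sqrt L\big|\le\mu+1,\qquad C_A\le\Theta(r)(1+\mu)\sqrt L+4.$$

The examples are hashes of random length. Given a profile $f$ on $[0,L]$, define the channel $\mathsf R_f$ as follows. Draw $T\in[0,L]$ with $\mathbb P(T>t)=f(t)$ for almost every $t\ge0$, and set $M=\lceil e^T\rceil$. Draw $F$ uniformly from all functions $\mathcal X\to\{1,\ldots,M\}$. On input $x$, output $(M,F,F(x))$. The output alphabet is finite.

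*Lemma 3.3:* The uniform input achieves the Shannon capacity of $\mathsf R_f$, and this capacity is within $\log2$ of $\int f$. The pair $(\mathsf R_f,\mathsf R_g)$ satisfies

$$C_A\le\sup_{t\ge0}(f*g)(t)+5\log2.$$

*Proof:* Fix any input $p$ and put $\iota=-\log p(X)$. Let $h_m=H(F(X)|F)$ for a uniform function $F$ into $m$ letters. We claim that

$$|h_m-\mathbb E(\iota\wedge\log m)|\le\log2. \tag{9}$$

The lower estimate is the usual one for random hashing (cf. [14]). The $p$-mass of the fiber of $F$ through $x$ has mean at most $p(x)+1/m$, so Jensen's inequality gives $h_m\ge-\mathbb E\log(p(X)+1/m)$. For the upper estimate, condition on whether $\iota\le\log m$, at a cost of at most $\log2$. The two cases contribute at most $\mathbb E[\iota;\iota\le\log m]$ and $\mathbb P(\iota>\log m)\log m$.

We have $I(X;U)=\mathbb Eh_M$. This is concave in $p$ and invariant under permutations, so the uniform input maximizes it. For that input $\iota=L$. The capacity estimate follows from (9), $h_m\le\log m$, and $T\le\log M\le T+\log2$.

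Let $T',M'$ belong to the second channel. Two independent uniform functions form a uniform function into $MM'$ letters. Hence, for every $p$,

$$\begin{aligned}
I(U;Y)&=I(X;U)+I(X;Y)-I(X;U,Y)=\mathbb E[h_M+h_{M'}-h_{MM'}]\\
&\le\mathbb E(\iota\wedge\log M+\iota\wedge\log M'-\iota)^++3\log2\\
&\le\mathbb E(\iota\wedge T+\iota\wedge T'-\iota)^++5\log2,
\end{aligned}$$

where the second line uses (9) and the identity $\iota\wedge a+\iota\wedge b-\iota\wedge(a+b)=(\iota\wedge a+\iota\wedge b-\iota)^+$ for $a,b\ge0$. By (1), the last expectation is $\mathbb E(f*g)(\iota)$. ■

*Proof of Theorem 3.3:* Take $\mu$ and $f_*$ from Lemma 3.1(iii), and let $L\ge\max(1,\mu^2)$. Put $f(t)=f_*(t/L)$. Let $g=1$ on $[0,\sqrt L]$ and $g=\mu/\sqrt L$ on $(\sqrt L,L]$. Then $\int f=rL$ and $\int g=(1+\mu)\sqrt L-\mu$. For $t\ge0$ and $s=(t-\sqrt L)^+/L$, monotonicity and (2) give

$$(f*g)(t)\le\sqrt L\Big(f_*(s)+\mu\int_0^sf_*\Big)\le\Theta(r)(1+\mu)\sqrt L.$$

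Now apply Lemma 3.3 to $(\mathsf R_f,\mathsf R_g)$. ■

*Proof of Theorem 3.1:* By (4), $\theta_q(r)\ge\Theta(r)-\epsilon_q$. If $r<r'<1$, Theorem 3.3 gives $\limsup\theta_q(r)\le\Theta(r')$, and we let $r'\downarrow r$. For $r=1$, take $U=Y=X$. ■

*Remark 3.2:* In these examples, dropping the i.i.d. assumption recovers the entire loss. Since $\rho L\ge C_S$ for large $q$, standard random coding gives codes of length $k$ and any rate $R<C_S$ that are reliable over both channels. For a uniformly chosen codeword, Fano's inequality gives $I(U^k;Y^k)\ge kR-o(k)$, and blocks of $k$ letters can be treated as single letters. Thus, for $r>0$ and $q\to\infty$, the largest factor by which memory in the codewords can improve the rate of [1], over pairs with $\rho\ge r$, is exactly $1/\Theta(r)$.

### C. Identical Channels

Suppose now that $W_1=W_2$, as when enrollment and identification use the same sensor. Then $\rho=C_S/L$. Let $a_m=\binom{2m}{m}4^{-m}$. Let $\Gamma:[0,1]\to[0,1]$ be the polygonal function with $\Gamma(0)=0$ and vertices $(2a_m,1/m)$, $m\ge1$, namely

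$$(1,1),\quad\big(\tfrac34,\tfrac12\big),\quad\big(\tfrac58,\tfrac13\big),\quad\big(\tfrac{35}{64},\tfrac14\big),\quad\ldots$$

On $[2a_{m+1},2a_m]$ we have $\Gamma(c)=(c/a_m-1)/m$. Since $2ma_m=\sum_{k<m}a_k$ increases with $m$, the function $\Gamma$ is convex, increasing and 2-Lipschitz.

*Theorem 3.4:* For every $q\ge2$ and $c\in[0,1]$,

$$L\,\Gamma(c)-3\ \le\ \inf\{C_A:\ W_1=W_2,\ C_S\ge cL\}\ \le\ L\,\Gamma(c)+5. \tag{10}$$

Consequently, among pairs of identical channels:

(i) $C_A\ge\frac\pi4\,C_S^2/L-3$. No larger coefficient than $\pi/4$ is valid for all $q$, whatever the additive constant.

(ii) The supremum of $C_S-C_A$ lies between $\frac{19}{64}L-5$ and $\frac{19}{64}L+3$.

The counterpart of Lemma 3.1 is the following.

*Lemma 3.4:* Every profile $f$ on $[0,L]$ satisfies $\max_{[0,L]}f*f\ge L\,\Gamma(\frac1L\int f)$. For every $c\in[0,1]$, some profile has $\int f=cL$ and $f*f\le L\,\Gamma(c)$ everywhere.

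*Proof:* See Appendix III. ■

*Proof of Theorem 3.4:* Here $f_x=g_x$. Lemmas 3.2 and 3.4, Jensen's inequality, (5) and the Lipschitz property give $C_A\ge L\,\Gamma(c)-2\log2-4/e$. This proves the lower bound.

For the upper bound, use $\mathsf R_f$ for both channels, with $f$ from Lemma 3.4. Lemma 3.3 gives $C_S\ge cL-\log2$ and $C_A\le L\,\Gamma(c)+5\log2$.

If $C_S<cL$, let the channel also reveal its input with an independent probability $\eta$, where $\eta(L-C_S)=cL-C_S$. The uniform input now gives mutual information $cL$. For any input, the change raises $I(U;Y)$ by at most $\eta H(X|U)+\eta H(X|Y)$. By concavity and symmetry, both entropies are at most $L-C_S$. The increase is therefore at most $2\log2$, and $7\log2<5$ proves (10).

Wallis' estimates give $\pi ma_m^2\le1$ and $\pi ma_m^2\to1$. The vertices of $\Gamma$, and hence its edges, lie above the parabola $\pi c^2/4$, and $\Gamma(c)\sim\pi c^2/4$ as $c\to0$. This proves (i). The slopes on the two sides of the vertex $(35/64,1/4)$ are $32/35$ and $16/15$. Thus $\max_c(c-\Gamma(c))=19/64$, which proves (ii). ■

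*Remark 3.3:* For comparison, the argument of [7], [8] runs as follows. Let $U_1,U_2,\ldots$ be conditionally independent outputs for a capacity-achieving $X$, and put $d_k=I(X;U_{k+1}|U^k)$. Then $d_k-d_{k+1}=I(U_{k+1};U_{k+2}|U^k)\le C_A$. It follows that $L\ge\sum_{k\ge0}(C_S-kC_A)^+\ge C_S^2/(2C_A)$.

*Numerical Results:* The table gives the limiting worst-case value of $C_A/C_S$.

| Disclosure $\rho$ | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Arbitrary pairs, $\Theta(\rho)$ | 0.193 | 0.385 | 0.595 | 0.758 | 0.928 |
| Identical channels, $\Gamma(\rho)/\rho$ | 0.199 | 0.414 | 0.667 | 0.889 | 0.990 |

## IV. Conclusion

For large input alphabets, we determined the fraction of the Shannon capacity that is guaranteed to survive codebook asymmetry under i.i.d. coding. For identical channels, we determined the worst-case tradeoff up to a constant number of nats. Hashes of random length are extremal in both problems.

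The examples of Theorem 3.3 have large output alphabets and $C_S$ of order $\sqrt{\log q}$. We have not determined the worst case for small output alphabets, or for distinct channels with a prescribed positive value of $C_S/\log q$. We also do not know whether (3) holds without its additive constant.

## Appendix I
## Proof of Lemma 3.1

*Part (i).* On the curved part, the slope of $\Theta$ is

$$\sigma(z)=\frac{z-1+e^{-z}}{z(1-e^{-z})^2}>0,\qquad\sigma(z_0)=\kappa.$$

Since $(1+z)e^{-z}$ is decreasing, it suffices to show that $\sigma$ is nonincreasing on $(0,z_0]$. We have

$$z(\log\sigma)'=R-\frac{2z}{e^z-1},\qquad R=\frac{1-(1+z)e^{-z}}{z-1+e^{-z}}.$$

Integrating $ze^{-z}\le1-e^{-z}$ gives $R\le1$. The inequality $R\le1/z$ is equivalent to $e^z\le1+z+z^2$. Hence $R\le2/(1+z)\le2z/(e^z-1)$ on $(0,z_0]$, as required.

*Part (ii).* By scaling, take $L=1$, and put $r=\int f$. If $f$ is constant on $(0,1)$, then $(f*g)(1)=r\int g$, and $r\ge\Theta(r)$ by convexity. Assume otherwise, so that $0<r<1$ and $f(1-)<r$.

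Step 1: A family of test functions. For $z>0$, define

$$\mu=\max\Big\{z,\frac{z-1+e^{-z}}{1-r}\Big\},\qquad v=\frac z\mu,\qquad\nu(t)=e^{-\mu t}1\{0\le t\le v\},\qquad\omega=f*\nu.$$

The function $\omega$ is absolutely continuous, $\omega(0)=0$, and almost everywhere

$$\omega'(t)+\mu\omega(t)=f(t)-e^{-z}f(t-v). \tag{I-1}$$

On $[0,1]$, $\omega$ is first nondecreasing and then nonincreasing. This is a case of Ibragimov's theorem [15], and it can be checked directly. On $[0,v]$,

$$e^{\mu t}\omega'(t)=f(t)-\mu\int_0^te^{\mu s}\big(f(s)-f(t)\big)\,ds$$

is nonincreasing. On $[v,1]$, $\omega(t)=\int_0^ve^{-\mu s}f(t-s)\,ds$ is itself nonincreasing.

Step 2: Choice of $z$. As $z\to0$, $\omega(t)$ tends to $\int_0^tf$, so $\omega(1)-\int_0^1\omega$ is positive for small $z$. As $z\to\infty$, $\mu\omega(t)$ tends boundedly to $f(t-)$, so $\mu(\omega(1)-\int_0^1\omega)\to f(1-)-r<0$. By continuity, we can fix $z$ with

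$$\omega(1)=\int_0^1\omega. \tag{I-2}$$

By Step 1, $\omega-\omega(1)$ is nonpositive up to some $t_0\in[0,1]$ and nonnegative on $[t_0,1]$. Since $g(1-t)$ is nondecreasing,

$$\int_0^1\big(g(1-t)-g(1-t_0)\big)\big(\omega(t)-\omega(1)\big)\,dt\ge0.$$

Together with (I-2), this gives

$$\frac{1-e^{-z}}\mu\max_{[0,1]}f*g\ \ge\ (f*g*\nu)(1)=(g*\omega)(1)\ \ge\ \omega(1)\int g.$$

Integrating (I-1), and using (I-2) and $f\le1$, gives $(1+\mu)\omega(1)\ge r-(1-v)e^{-z}$. Therefore

$$\max_{[0,1]}f*g\ge B(z)\int g,\qquad B(z)=\frac{\mu r-(\mu-z)e^{-z}}{(1+\mu)(1-e^{-z})}.$$

Step 3: We show that $\min_{z>0}B(z)=\Theta(r)$. Define $z_1,z_2$ by $(1-e^{-z_1})/z_1=r=(1+z_2)e^{-z_2}$.

For $z\le z_1$ we have $\mu=z$, and

$$B(z)=\frac{rz}{(1+z)(1-e^{-z})},\qquad(\log B)'=\frac1{z+z^2}-\frac1{e^z-1}.$$

Here $B'$ has the sign of $z-z_0$.

For $z\ge z_1$ we have $\mu r=\mu-z+1-e^{-z}$, and

$$B(z)=1-\frac z{1+\mu}=1-\frac{1-r}{1+(e^{-z}-r)/z}.$$

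Here $B'$ has the sign of $r-(1+z)e^{-z}$, which is that of $z-z_2$.

The functions $(1+z)e^{-z}$ and $(1-e^{-z})/z$ are decreasing. Both equal $\rho_0$ at $z_0$, and the first is larger exactly when $z<z_0$. If $r\le\rho_0$, then $z_0\le z_2\le z_1$, and the minimum is $B(z_0)=\kappa r$. If $r\ge\rho_0$, then $z_1\le z_2\le z_0$, and the minimum is $B(z_2)=z_2/(e^{z_2}-1)$.

*Part (iii).* Take the minimizing $z$ of Step 3, with its $\mu$ and $v$. On $[0,1]$, put

$$f_*(t)=\alpha\,e^{-\mu(t-1+v)^+},\qquad\alpha=\min\Big\{1,\frac{rz}{1-e^{-z}}\Big\}.$$

In both cases of Step 3, $\int f_*=\alpha(\mu-z+1-e^{-z})/\mu=r$. The function $f_*(t)+\mu\int_0^tf_*$ increases on $[0,1-v]$, is constant on $[1-v,1]$, and is smaller afterwards. Its maximum is $\alpha(1+\mu-z)=(1+\mu)B(z)=(1+\mu)\Theta(r)$. □

## Appendix II
## Proof of Inequality (4)

We keep the notation of Section III-A and abbreviate $C=C_S$, $Q=Q_2$ and $W_x=W_2(\cdot|x)$. Fix $K\ge5$, so that $K^3\le e^K$, and put $\varepsilon=1/(K-1)$. Throughout, $L$ is sufficiently large in terms of $K$ alone.

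Let $\phi(s)=s\log s-s+1$. Then $\sum_yQ(y)\phi(r_2(x,y))=C$, and

$$\max\Big\{s(\log s-1)^+,\ \frac{(s-1)^2}{2\max(1,s)}\Big\}\le\phi(s)\le(s-1)^2. \tag{II-1}$$

In particular,

$$\mathbb E_x(T_2-1)^+\le C,\qquad\mathbb P_x(T_2>t)\le\frac C{t-1}\quad(t>1). \tag{II-2}$$

Put $d=\sqrt L+2K+1$. For $t\ge0$, define

$$\hat f_x(t)=\mathbb P_x(T_1>t+d),\qquad\hat g_x(t)=\mathbb P_x(T_2>t+K)+1\{t\le1\}\,\mathbb E_x(T_2\wedge K).$$

By (II-2), $\mathbb E_x(T_2\wedge K)\ge0$, so $\hat g_x$ is nonnegative and nonincreasing. Its integral $G_x(t)=\int_0^t\hat g_x$ satisfies

$$0\le G_x\le C,\qquad G_x(t)=\mathbb E_x\big(T_2\wedge(t+K)\big)\quad(t\ge1).$$

Let $\lambda(x)$ maximize $\hat f_x*\hat g_x$ on $[0,L]$, and build $V$ with the levels $\ell(x)=\lambda(x)+\sqrt L+K$. These lie in $[\sqrt L,2L]$, so $w\le\bar w:=e^{-\sqrt L}$. Chebyshev's inequality gives $\mathbb P(Z'<1/2)\le4\bar w$. By (7) and the chain rule,

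$$C_A\ge C-I(V;Y)-I(X;Y|U,V). \tag{II-3}$$

Step 1: The term $I(V;Y)$. Every function $h$ on $\mathcal X$ satisfies

$$\mathbb E\big(\mathbb E[h(X)|V]\big)^2\le2(\mathbb Eh)^2+6\bar w\,\mathbb Eh^2. \tag{II-4}$$

Indeed, by (6), the event $\{Z\ge1/2\}$ contributes at most $2\mathbb E(\sum_xN_xw(x)h(x))^2=2(\mathbb Eh)^2+2\mathbb E[wh^2]$. By Jensen's inequality, its complement contributes at most $\mathbb Eh^2\cdot\mathbb P(Z'<1/2)$.

Split $r_2=r'+r''$, where $r'=r_2\wedge e^K$. Let $a_y$ and $b_y$ be the conditional means of $r'(X,y)$ and $r''(X,y)$ given $V$. Convexity of $\phi$ and (II-1) give

$$I(V;Y)=\sum_yQ(y)\,\mathbb E\phi(a_y+b_y)\le\sum_yQ(y)\,\mathbb E\big[(a_y-1)^2+b_y\log^+(a_y+b_y)\big].$$

Apply (II-4) to $h=r'(\cdot,y)-1$. Here $-\mathbb Eh=\mathbb Er''(X,y)\in[0,1]$, so $\sum_yQ(y)(\mathbb Eh)^2\le\mathbb P(T_2>K)\le\varepsilon C$. Also, $\sum_yQ(y)\mathbb Eh^2\le2e^KC$ by (II-1). The squared terms thus contribute at most $(2\varepsilon+12e^K\bar w)C\le3\varepsilon C$.

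The other terms contribute at most $\mathbb E[1\{T_2>K\}\log^+(Z_2/Z)]$. By (8),

$$\log^+(Z_2/Z)\le(T_2-\ell)^++\log(1+Z_2')+\log^+(1/Z).$$

Since $Z\ge\max(Z',e^{-2L})$, the last two terms have total conditional mean at most $2\log2+8L\bar w\le2$ given $(X,Y)$. Hence $I(V;Y)\le\mathbb E(T_2-\ell)^++5\varepsilon C$. With $\lambda=\lambda(X)$, this reads

$$C-I(V;Y)\ge\mathbb E\,G_X(\lambda+\sqrt L)-5\varepsilon C. \tag{II-5}$$

Step 2: Two bounds for other inputs. Let $\xi$ be a law on the support of $p$, and let $I(\xi)$ be its mutual information over $W_2$. For every output law $R$, we have $I(\xi)\le\sum_x\xi(x)D(W_x\|R)$.

First take $R$ proportional to $Q+\sum_x\xi(x)W_x1\{r_2(x,\cdot)>e^K\}$, whose total mass is at most $1+\varepsilon C$. Then $\log(W_x/R)-\varepsilon C$ is at most $\log r_2(x,\cdot)$ everywhere, and at most $-\log\xi(x)$ where $r_2(x,\cdot)>e^K$. Hence

$$I(\xi)\le\sum_x\xi(x)\,G_x\big(\max\{1,-\log\xi(x)\}\big)+\varepsilon C. \tag{II-6}$$

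Next suppose that $\xi(x_0)\ge1-K^{-2}$, and take $R=(1-1/K)W_{x_0}+Q/K$. Convexity gives $D(W_{x_0}\|R)\le C/K$. Since $R\ge Q\max\{1,r_2(x_0,\cdot)\}/K$, (II-1) gives $\sum_y(Q-R)^2/R\le2KC$. For any $x$, the variational formula for divergence now yields

$$D(W_x\|R)=C+\sum_yW_x\log\frac QR\le2C+\log\sum_y\frac{Q^2}R\le3KC.$$

Therefore

$$I(\xi)\le4\varepsilon C\qquad\text{if }\max_x\xi(x)\ge1-K^{-2}. \tag{II-7}$$

Step 3: The term $I(X;Y|U,V)$. It equals $\mathbb EI(\xi)$, where $\xi$ is the posterior of $X$ given $(U,V)$. Use (II-7) where it applies, and (II-6) elsewhere. Since $G_x\ge0$,

$$I(X;Y|U,V)\le\mathbb E\Big[G_X\big(\max\{1,-\log\xi(X)\}\big);\ \xi(X)<1-K^{-2}\Big]+4\varepsilon C.$$

The event $\{Z_1'>K\}$ has probability at most $1/K$ and contributes at most $\varepsilon C$. Off this event, with $s=\ell+K-T_1$, equations (6) and (8) give

$$1/\xi(X)\le1+Z_1'e^{\ell-T_1}\le1+K^{-2}e^s.$$

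If $s\le0$, then $\xi(X)\ge1-K^{-2}$. If $s>0$, then $\max\{1,-\log\xi(X)\}\le s+1=\lambda+d-T_1$. Hence

$$I(X;Y|U,V)\le\mathbb E\,G_X\big((\lambda+d-T_1)^+\big)+5\varepsilon C. \tag{II-8}$$

Step 4: Conclusion. Separating the cases $T_1\ge2K+1$ and $T_1<2K+1$ gives

$$\begin{aligned}
&G_X(\lambda+\sqrt L)-G_X\big((\lambda+d-T_1)^+\big)\\
&\qquad\ge\int_0^\lambda\hat g_X(t)\,1\{T_1>\lambda-t+d\}\,dt-(2K+1-T_1)^+\hat g_X(\sqrt L).
\end{aligned}$$

We have $\mathbb ET_1^-\le1/e$, and $\hat g_x(\sqrt L)\le C/\sqrt L$ by (II-2). Combining (II-3), (II-5) and (II-8), we obtain

$$C_A\ge\mathbb E\max_{[0,L]}\hat f_X*\hat g_X-\Big(10\varepsilon+\frac{2K+2}{\sqrt L}\Big)C.$$

By (5), $\mathbb E\int_0^L\hat f_X\ge\rho L-d-1$. Since $T_2\le L+\delta(X)$, (II-2) gives $G_x(L)\ge C(1-\delta(x)/L)$. Lemma 3.1 and Jensen's inequality now give

$$C_A\ge\Big[\Theta\Big(\Big(\rho-\frac{d+1}L\Big)^+\Big)-\frac1L-10\varepsilon-\frac{2K+2}{\sqrt L}\Big]C.$$

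By uniform continuity of $\Theta$, the bracket is at least $\Theta(\rho)-11\varepsilon$ for large $L$, uniformly over all pairs. Since $K$ can be arbitrarily large, (4) follows. □

## Appendix III
## Proof of Lemma 3.4

By scaling, take $L=1$. The case $\int f=0$ is trivial. For $0<\gamma\le1$, put $b_\gamma(t)=a_{\lfloor t/\gamma\rfloor}$ on $[0,\infty)$. Since $\sum_ka_kz^k=(1-z)^{-1/2}$, we have $\sum_{j+k=n}a_ja_k=1$ for every $n\ge0$. Thus $b_\gamma*b_\gamma$ is the sum of the translates of the tent function $1_{[0,\gamma)}*1_{[0,\gamma)}$ by $0,\gamma,2\gamma,\ldots$, and

$$(b_\gamma*b_\gamma)(t)=t\wedge\gamma.$$

For $1/(m+1)\le\gamma\le1/m$,

$$\int_0^1b_\gamma=2m\gamma a_m+(1-m\gamma)a_m=a_m(1+m\gamma)=\Gamma^{-1}(\gamma).$$

The restriction of $b_{\Gamma(c)}$ to $[0,1]$ therefore proves the second assertion.

For the first assertion, we use a maximum principle for nonincreasing kernels, of the kind familiar from Volterra equations [16]. Let $\gamma=\max_{[0,1]}f*f\in(0,1]$. Since $f\le1$, we have $f*f\le t\wedge\gamma$ on $[0,1]$. With $k=f+b_\gamma$, this says that

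$$(f-b_\gamma)*k\le0\quad\text{on }[0,1].$$

The function $k$ is positive and nonincreasing. Hence $k(s)=\zeta((s,1])$ for almost every $s\in[0,1]$, where $\zeta$ is a nonzero finite measure on $(0,1]$. Put $\Delta(t)=\int_0^t(f-b_\gamma)$. By Fubini's theorem,

$$\int\big[\Delta(t)-\Delta((t-s)^+)\big]\,\zeta(ds)=\big((f-b_\gamma)*k\big)(t)\le0,\qquad0\le t\le1.$$

If $\Delta$ had a positive maximum on $[0,1]$, then at the first maximizer $t$ the integrand would be positive for every $s>0$. This is impossible. Hence $\int f\le\int_0^1b_\gamma=\Gamma^{-1}(\gamma)$, as required. □
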